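# A Locality Gap of 3 for k-Facility Location, and Better Prices for the Service Provider Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local search for the metric $k$-facility location problem with arbitrary opening costs, where a step deletes, adds or swaps a single facility. When steps are judged by the cost of the solution, the locality gap is known to be exactly 5. We show that it is at most 3 when the same steps are judged by a simple potential function. The best earlier local search bound for the problem, $2+\sqrt3+\varepsilon$, needs swaps of many facilities. The potential also gives a payment rule for the network service provider game. With this rule in place of VCG payments, pure Nash equilibria exist and their price of anarchy is at most 3.

## 1 Introduction

The price of anarchy [9] compares the worst equilibrium of a game with the social optimum. When the agents are paid for a service, it depends on the payment rule, and one may ask for a rule that makes it small. We consider this question for the network service provider game of Devanur, Garg, Khandekar, Pandit, Saberi and Vazirani [4].

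In this game, each of $k$ providers may occupy one location of a network and buy a link from there to a root. Every client is served by its nearest provider. The social cost is the cost of the links plus the service distances. Devanur et al. let a client pay its distance to the second nearest provider, which is the VCG payment. They showed that the pure equilibria are then the local optima of a $k$-facility location instance under single deletions, additions and swaps. Their main theorem is that this local search has locality gap 5, so the price of anarchy is at most 5.

The locality gap of 5 is tight, so an improvement must change either the operations or the function that guides them. We keep the operations and change the function. **Every local optimum of the new function costs at most 3 times the optimum**, for every metric, every $k$ and all nonnegative opening costs. In the game, only the payments change. We also show that our function has locality gap above 2.94, and that no function in a natural class containing it has locality gap below $9/4$.

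For $k$-facility location, Zhang [14] obtained the ratio $2+\sqrt3+\varepsilon\approx3.73$ by local search with a swap size that grows as $\varepsilon$ decreases. Samei and Solis-Oba [12] matched this ratio using multiple swaps alone. To our knowledge, it is the best published local search bound for arbitrary opening costs.

The $k$-median problem is the case of zero opening costs. Arya et al. [1] proved that swaps of $t$ facilities have locality gap exactly $3+2/t$, and Gupta and Tangwongsan [7] simplified the upper bound. Our result reaches the limit of these bounds with $t=1$. Algorithms of other kinds have better approximation ratios, down to $1+2/e+\varepsilon$ in a recent preprint [10], but they do not bound the cost of local optima or equilibria.

Local search on a modified objective is called *non-oblivious* [8, 5]. The work closest to ours is by Cohen-Addad, Gupta, Hu, Oh and Saulpic [3], from whom we take the idea of favouring solutions in which clients have backup facilities. They obtain $2.836+\varepsilon$ for $k$-median. Their theorem has no opening costs, uses swaps of a large size depending on $\varepsilon$, and compares a local optimum with solutions that open $k-r(\varepsilon)$ facilities. It does not cover the unilateral moves that define a Nash equilibrium.

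Designing payoffs to improve equilibria is also an established idea; see Gairing [6] and Paccagnan, Chandan and Marden [11]. These works, like Vetta's bound for location games [13], concern maximizing welfare.

## 2 The k-facility location problem

An instance consists of finite nonempty sets $F$ of facilities and $C$ of clients, a metric $c$ on $F\cup C$, opening costs $f_i\ge0$, and an integer $k\ge1$. A *solution* is a nonempty set $S\subseteq F$ with $|S|\le k$. Write
$$S_j=\min_{i\in S}c_{ij},\qquad \mathrm{fac}(S)=\sum_{i\in S}f_i,\qquad \mathrm{serv}(S)=\sum_{j\in C}S_j.$$
The goal is to minimize $\mathrm{cost}(S)=\mathrm{fac}(S)+\mathrm{serv}(S)$. We abbreviate $S\setminus\{i\}$ and $S\cup\{i\}$ by $S-i$ and $S+i$.

Let $a_n=\frac43+\frac2{3n}$, so that $a_1=2$ and $a_2=\frac53$. Define
$$\varphi_j(S)=\min_{\emptyset\ne T\subseteq S}\ \frac{a_{|T|}}{|T|}\sum_{i\in T}c_{ij},\qquad\quad \Phi(S)=3\,\mathrm{fac}(S)+\sum_{j\in C}\varphi_j(S).$$
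Thus a client is charged its average distance to a set of open facilities, at a rate that falls as the set grows. The best set of each size consists of the nearest facilities, so $\varphi_j(S)$ can be computed by sorting. We let $\varphi_j(\emptyset)$ be a constant that exceeds $\Phi(S)$ for all nonempty $S$. Scaling the opening costs is a standard device [2, 1].

Two properties will be used throughout: opening a facility never increases $\varphi_j$, and $\varphi_j(S)\le2c_{ij}$ for every $i\in S$.

The algorithm repeatedly decreases $\Phi$ by a *delete* ($S-i$), an *add* ($S+i'$, allowed if $|S|<k$), or a *swap* ($S-i+i'$). A solution where none of these decreases $\Phi$ is a *local optimum*. The *locality gap* is the supremum of the ratio between the cost of a local optimum and the optimal cost.

**Theorem 1.** *For every local optimum $S$ of $\Phi$ and every solution $O$, we have $\mathrm{cost}(S)\le3\,\mathrm{cost}(O)$.*

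The proof is in Section 5.

## 3 Service provider game

There are $k$ providers. Each one either stays out, with profit zero, or occupies a location $s\in F$ that no other provider occupies. A provider at $s$ pays the cost $f_s$ of its link to the root, and the distance to every client it serves. Clients are served by a nearest provider. If $S$ is the set of occupied locations, the total expense is therefore $\mathrm{cost}(S)$. As in [4], only pure strategies are allowed.

Our payment rule has two parts. Client $j$ refunds the distance $S_j$ to the provider that serves it. It also pays each provider $s\in S$ the *retainer*
$$\tfrac13\bigl(\varphi_j(S-s)-\varphi_j(S)\bigr).$$
These payments are nonnegative and depend only on the client's distances to the providers. Putting $S_j$ in place of $\frac13\varphi_j(S)$ would give the VCG payments.

**Lemma 1.** *The provider at $s\in S$ has profit $\frac13(\Phi(S-s)-\Phi(S))$.*

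*Proof.* The refunds cancel its service expenses. What remains is $\frac13\sum_j(\varphi_j(S-s)-\varphi_j(S))-f_s$. ■

## 4 Connection between Price of Anarchy and Locality Gap

The correspondence found in [4] now holds with $\Phi$ in place of the cost.

**Theorem 2.** *Under the payments of Section 3, a configuration is a pure Nash equilibrium if and only if its set of occupied locations is a local optimum of $\Phi$.*

*Proof.* Fix the set $U$ occupied by all providers but one. By Lemma 1, the remaining provider earns $\frac13(\Phi(U)-\Phi(S))$, where $S$ is the set that results from its choice. This also holds when it stays out. Hence a deviation is profitable exactly when it decreases $\Phi$. Leaving, entering and moving are the delete, add and swap operations, and a provider is available to enter exactly when $|S|<k$. The empty configuration is not an equilibrium, by the choice of $\varphi_j(\emptyset)$. ■

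**Theorem 3.** *Under the payments of Section 3, pure Nash equilibria exist, and each costs at most 3 times the social optimum.*

*Proof.* A solution minimizing $\Phi$ is a local optimum. Apply Theorems 1 and 2. ■

## 5 Proof of Theorem 1

The analyses in [1, 4] lose the factor 5 because some facilities of $S$ are closed twice in the test operations. This makes up for facilities that are responsible for several facilities of $O$ and are expensive to close.

We use fractional test operations in which every facility of $S$ is closed with total weight at most 1. In exchange, some facilities of $O$ are opened with weight less than 1. This happens when they depend on few facilities of $S$, and the larger rates $a_n$ for small $n$ compensate for it. As in [7, 3], the weights are determined by the distances between $O$ and $S$.

### 5.1 Notation and preliminaries

Fix $S$ and $O$. Assign each client to a nearest facility of $O$, and let $N_O(o)$ be the set assigned to $o$. With $x^+=\max(x,0)$, put
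$$\varphi_j=\varphi_j(S),\qquad L_j(s)=\varphi_j(S-s)-\varphi_j\ge0,\qquad G_o=\sum_{j\in N_O(o)}(\varphi_j-2O_j)^+.$$

**Lemma 2.** *There is $\lambda\ge0$ with $\lambda(|O|-|S|)\le0$ such that, for all $s\in S$ and $o\in O$,*
$$3f_o-3f_s+\sum_j\bigl(\varphi_j(S-s+o)-\varphi_j\bigr)\ge0,\tag{1}$$
$$\sum_jL_j(s)-3f_s-\lambda\ge0,\tag{2}$$
$$\lambda+3f_o-G_o\ge0.\tag{3}$$

*Proof.* We have $\Phi(S-s+o)\ge\Phi(S)$, even if $o\in S$, since then $S-s+o$ is $S$ or $S-s$. The facility cost rises by at most $f_o-f_s$, which gives (1).

Let $\lambda=\max_o(G_o-3f_o)^+$, so that (3) holds. The term of client $j$ in (1) is at most $L_j(s)$. For $j\in N_O(o)$ it is also at most $2O_j-\varphi_j$, and hence at most $L_j(s)-(\varphi_j-2O_j)^+$. Thus $\sum_jL_j(s)-3f_s\ge G_o-3f_o$ for every $o$. The left side is nonnegative because deleting $s$ does not help. This proves (2).

If $|S|=k$, then $|O|\le|S|$. Otherwise additions are allowed, so $G_o\le3f_o$ for all $o$ and $\lambda=0$. ■

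Each $o\in O$ will place a *claim* $p(o,s)\in[0,1]$ on each $s\in S$. Roughly, a claim $p$ asks that $s$ be closed without opening $o$ with weight at most $1-p$.

Fix $o$. Write $r_s=c_{os}$, and name the facilities of $S$ as $1,2,\dots$ so that $r_1\le r_2\le\cdots$. Let $\bar r_Q$ be the mean of $r_s$ over $Q$, and $\bar r_{23}=(r_2+r_3)/2$. Statements about facility 2 or 3 are made only when it exists. Put
$$B=\{1\}\cup\{s:r_s<2r_1\}.$$
Call $o$ *isolated* if $B=\{1\}$, and in that case set $p_1=1$. If $o$ is not isolated, then $r_1>0$. Whenever $B-s\neq\emptyset$, define
$$W_s=\min_{\emptyset\ne Q\subseteq B-s}a_{|Q|}\Bigl(\bar r_Q+\frac{r_s}2\Bigr)-r_s,\qquad p_s=\begin{cases}1-r_s/W_s&\text{if }W_s>r_s,\\0&\text{otherwise.}\end{cases}$$
Set $p(o,s)=p_s$. By construction,
$$(1-p_s)W_s\le r_s.\tag{4}$$

**Lemma 3.** *The claims of $o$ vanish outside $B$, are nonincreasing in $s$, and sum to at most 1. If $o$ is not isolated, then $p_2\le1-r_2/(2r_1)$ and*
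$$p_1\le\frac34,\qquad p_1\le\frac{r_2}{2r_1},\qquad p_1\le\frac13+\frac56\cdot\frac{\bar r_{23}-r_1}{r_1}.\tag{5}$$

*Proof.* For $s\ne1$, the choice $Q=\{1\}$ gives $W_s\le2r_1$. So claims vanish outside $B$, which settles the isolated case. Assume now that $o$ is not isolated. The same inequality gives the bound on $p_2$.

Let $s<t$ lie in $B$. Take the minimizing set for $s$ and, if it contains $t$, replace $t$ by $s$. The result is admissible for $t$, has the same size, and has no larger mean. Hence $W_t/r_t\le W_s/r_s$ and $p_t\le p_s$.

Let $P=\{s:p_s>0\}$. To bound the sum we may assume $|P|=n+1\ge2$. Put $R=\sum_{s\in P}r_s$ and
$$\ell(r)=a_n\Bigl(\frac{R-r}n+\frac r2\Bigr)-r.$$
For $s\in P$, the choice $Q=P-s$ gives $0<W_s\le\ell(r_s)$. The function $\ell$ is affine and decreasing with $\ell(0)>0$, so $r/\ell(r)$ is convex where $\ell>0$. Also $\ell(\bar r_P)=(\frac32a_n-1)\bar r_P=(1+\frac1n)\bar r_P$. By Jensen's inequality,
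$$\sum_{s\in P}(1-p_s)\ge\sum_{s\in P}\frac{r_s}{\ell(r_s)}\ge\frac{n+1}{1+1/n}=n.$$
Thus $\sum_sp_s\le1$.

The choice $Q=\{2\}$ gives $W_1\le2r_2$, so $p_1\le1-r_1/(2r_2)$. This is at most $\frac34$ because $r_2<2r_1$, and at most $r_2/(2r_1)$ by the AM–GM inequality.

Finally let $\zeta=\bar r_{23}/r_1\ge1$. If $3\notin B$, then $\zeta\ge\frac32$ and the last bound in (5) follows from the first. Otherwise $Q=\{2,3\}$ gives $W_1/r_1\le\frac32+\frac53(\zeta-1)$. Since $1/t\ge\frac23-\frac49(t-\frac32)$ for $t>0$, we get $p_1\le\frac13+\frac{20}{27}(\zeta-1)$, which suffices. ■

Claims of different facilities of $O$ may conflict. We resolve this by making a claim $p$ cost its maker
$$h(p)=\max\{\tfrac38p^2,\ p-\tfrac12\}$$
units of opening weight. The function $h$ is convex. It equals $\frac38p^2$ on $[0,\frac23]$ and $p-\frac12$ on $[\frac23,1]$.

**Lemma 4.** *Let $r_1>0$, and let $(p_s)$ be any nonnegative, nonincreasing vector with sum at most 1 that satisfies (5). Then $H=\sum_sh(p_s)$ satisfies*
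$$H\le\frac38p_1,\qquad H\le\frac{p_1+p_2}5+\frac{r_2-r_1}{4r_1},\qquad H\le\frac18+\frac5{16}\cdot\frac{\bar r_{23}-r_1}{r_1}.$$

*Proof.* Since $p_s\le p_2\le\frac12$ for $s\ne1$,
$$H\le h(p_1)+\tfrac38p_2(1-p_1).\tag{6}$$
For $p_1\le\frac23$, the first bound follows from $p_2\le p_1$. For $p_1\in[\frac23,\frac34]$, we have $H\le p_1-\frac12+\frac38(1-p_1)^2$. This convex function is at most $\frac38p_1$ at both endpoints, and hence throughout. The third bound follows from the first and (5).

For the second bound, by (5) it suffices to show $H\le\frac15(p_1+p_2)+\frac12(p_1-\frac12)^+$. If $p_1\le\frac12$, the right side of (6) equals $\frac38(p_2+p_1(p_1-p_2))\le\frac3{16}(p_1+p_2)$. If $p_1\in[\frac12,\frac34]$, its second term is at most $p_2/5$. Moreover $h(p_1)\le\frac15p_1+\frac12(p_1-\frac12)$, again by checking the endpoints. ■

### 5.2 Operations considered

We modify the large claims in two steps.

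1. Each claim $p>\frac23$ is independently rounded to 1 with probability $3p-2$, and to $\frac23$ otherwise. This preserves the expectations of both $p$ and $h(p)$.
2. Each $s\in S$ orders $O$ by distance from $s$, with ties broken in advance. The first facility in this order whose claim on $s$ is now 1, if there is one, is the *owner* of $s$. All other claims of 1 on $s$ are lowered to $\frac23$.

Giving $s$ to the nearest candidate follows the treatment of opening costs in [1, 4]. Let $q(o,s)$ denote the resulting claims, so $\mathbb E\,q(o,s)\le p(o,s)$. Define the closing, opening and swap weights
$$y_s=\max\Bigl\{\frac13,\ 1-\sum_oh(q(o,s))\Bigr\},\qquad g_o=1-\sum_sh(q(o,s)),\qquad w(o,s)=\bigl(y_s-1+q(o,s)\bigr)^+.$$

**Lemma 5.** *In every outcome,*
$$y_s-w(o,s)\le1-q(o,s),\qquad w(o,s)\le q(o,s)-h(q(o,s)),\qquad\sum_ow(o,s)\le y_s.$$

*Proof.* The first inequality is immediate. The second follows from $y_s\le1-h(q(o,s))$ and $h(q)\le q$.

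For the third, let $q_1,\dots,q_K$ be the claims on $s$ that have positive swap weight. The case $K\le1$ is clear, so let $K\ge2$. Then $y_s>\frac13$, since otherwise only an owner could have positive swap weight. For every $q\in[0,1]$,
$$(K-1)h(q)\ge q-1/K.$$
For $K=2$ this is part of the definition of $h$. For $K\ge3$ it follows from $\frac38(K-1)q^2\ge Kq^2/4\ge q-1/K$. Therefore
$$(K-1)y_s\le(K-1)\Bigl(1-\sum_ih(q_i)\Bigr)\le\sum_i(1-q_i),$$
which rearranges to $\sum_i(y_s-1+q_i)\le y_s$. ■

Multiply (1) by $w(o,s)$, (2) by $y_s-\sum_ow(o,s)$, and (3) by $g_o-\sum_sw(o,s)$. By Lemma 5, the first two multipliers are nonnegative. The third is at least $1-\sum_sq(o,s)$, so its expectation is nonnegative by Lemma 3. Inequalities (1)–(3) are not random, so summing and taking expectations gives
$$0\le\mathbb E\Bigl[\lambda\Bigl(\sum_og_o-\sum_sy_s\Bigr)+3\sum_og_of_o-3\sum_sy_sf_s+\sum_j\Delta_j\Bigr].\tag{7}$$
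Here, for $j\in N_O(o)$,
$$\begin{aligned}\Delta_j={}&\sum_{o',s}w(o',s)\bigl(\varphi_j(S-s+o')-\varphi_j\bigr)+\sum_s\Bigl(y_s-\sum_{o'}w(o',s)\Bigr)L_j(s)\\&-\Bigl(g_o-\sum_sw(o,s)\Bigr)(\varphi_j-2O_j)^+.\end{aligned}$$

### 5.3 Bounding the facility terms

The definitions give $\sum_og_o-\sum_sy_s\le|O|-|S|$, so the term with $\lambda$ in (7) is nonpositive by Lemma 2. Since $g_o\le1$ and $y_s\ge\frac13$, we obtain
$$0\le3\,\mathrm{fac}(O)-\mathrm{fac}(S)+\sum_j\mathbb E\,\Delta_j.\tag{8}$$

### 5.4 Bounding the client terms

Fix $j\in N_O(o)$, and use the notation of Section 5.1 for $o$. Write
$$u=O_j,\qquad d_s=c_{js},\qquad\varphi=\varphi_j,\qquad\Gamma=\varphi-2u.$$
The triangle inequality gives $|d_s-r_s|\le u$. In particular $\Gamma\le2d_1-2u\le2r_1$. Our goal is $\mathbb E\,\Delta_j\le3u-S_j$.

Call $o$ *shadowed* if $p_1>\frac23$ and facility 1 has an owner that precedes $o$ in its order. This event is independent of the rounding of $o$'s own claim. We condition on the event or on its complement, and let $\Delta$ be the conditional expectation of $\Delta_j$.

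- If $o$ is not shadowed, step 2 leaves its claims unchanged. Put $\hat p_s=p_s$ and $L_s=L_j(s)$ for all $s$.
- If $o$ is shadowed, then $q(o,1)=\frac23$. The owner $o'$ of facility 1 has $w(o',1)=y_1$, so facility 1 is closed only in the swap that opens $o'$. Moreover $c_{jo'}\le d_1+r_1$. Put $\hat p_1=\frac23$ and $L_1=\min\{L_j(1),\,2(d_1+r_1)-\varphi\}$. For $s\ne1$, put $\hat p_s=p_s$ and $L_s=L_j(s)$.

In both cases $L_s\ge0$. With $H=\sum_sh(\hat p_s)$, the conditional expectations of $q(o,s)$ and $g_o$ are $\hat p_s$ and $1-H$.

By Lemma 5, the terms that close $s$ without opening $o$ have total weight at most $1-q(o,s)$, and each is at most $L_s$. The swap of $s$ with $o$ has weight at most $q(o,s)$. When that weight is positive, its term is at most $\min(L_s,-\Gamma)$. Hence
$$\Delta\le\sum_s\bigl[(1-\hat p_s)L_s+\hat p_s\min(L_s,-\Gamma)\bigr]\qquad\text{if }\Gamma\le0,\tag{9}$$
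$$\Delta\le\sum_s(1-\hat p_s)L_s-(1-H)\Gamma\qquad\text{if }\Gamma>0.\tag{10}$$

Call $o$ *exclusive* if it is isolated and not shadowed. Then $\hat p=(1,0,\dots,0)$ and $H=\frac12$. If $o$ is not exclusive and $\Gamma>0$, then $r_1>0$ and Lemma 4 applies to $\hat p$. For nonisolated $o$, this is because lowering a claim to $\frac23$ preserves the hypotheses. For isolated $o$, we have $\hat p=(\frac23,0,\dots,0)$, and (5) follows from $r_2\ge2r_1$.

Let $T$ be a set attaining the minimum in $\varphi_j(S)$. Then $L_s=0$ for $s\notin T$.

**Lemma 6.** *If $|T|=1$, then $\Delta\le3u-S_j$.*

*Proof.* Let $T=\{s\}$ and $x=d_s=S_j$. Then $\Gamma=2(x-u)$ and $r_s\le x+u$.

*Case 1: $s=1$ and $o$ is exclusive.* Inequality (9) gives $\Delta\le2(u-x)$, and (10) gives $\Delta\le u-x$. Either suffices.

*Case 2: $s=1$ and $o$ is shadowed.* Here $L_1\le2r_1\le2(x+u)$. If $x\le u$, then (9) gives $\Delta\le2u-\frac23x\le3u-x$.

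If $x>u$, write $H=\frac16+\eta$, so that (10) reads
$$\Delta\le\tfrac13L_1-\tfrac53(x-u)+2\eta(x-u).$$
If $o$ is isolated, then $\eta=0$ and $\Delta\le\frac73u-x$. Otherwise let $\theta=2r_1-r_2>0$. The claims on facilities other than 1 sum to less than $\frac13$, so $\eta\le p_2/8\le\theta/(16r_1)$ by Lemma 3. As $x-u\le r_1$, this gives $2\eta(x-u)\le\theta/8$. Averaging $L_1\le2r_1$ and $L_1\le2(r_2+u)-2x$ gives
$$L_1\le3r_1-\theta+u-x\le2x+4u-\theta.$$
Thus $\Delta\le3u-x-\theta/3+\theta/8\le3u-x$.

*Case 3: neither of the above.* Now $W_s$ is defined and $\hat p_s=p_s$. Let $Q$ attain $W_s$, and let $n=|Q|$. The client can use $Q$ when $s$ is closed, so
$$L_s\le a_n(\bar r_Q+u)-2x=W_s+\Bigl(1-\frac{a_n}2\Bigr)r_s+a_nu-2x\le W_s-\Bigl(1+\frac{a_n}2\Bigr)(x-u).$$
If $x\le u$, then $L_s\le W_s+2(u-x)$. By (4) and (9), $\Delta\le r_s+2(u-x)\le3u-x$.

If $x>u$, then (4) and (10) give
$$\Delta\le x+u-\Bigl[(1-p_s)\Bigl(1+\frac{a_n}2\Bigr)+2-2H\Bigr](x-u).$$
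It suffices to show $2H\le(1-p_s)(1+a_n/2)$. Note that $1+a_n/2>\frac53$. If $o$ is isolated, then $s\ne1$, $p_s=0$ and $2H\le1$, so we are done. Otherwise there are three possibilities.

- If $s\ne1$, then $p_s\le\frac12$, and Lemma 4 gives $2H\le\frac9{16}<\frac12\cdot\frac53$.
- If $s=1$ and $p_1\le\frac{13}{19}$, then Lemma 4 gives $2H\le\frac{39}{76}<\frac6{19}\cdot\frac53$.
- If $s=1$ and $p_1>\frac{13}{19}$, then $W_1>\frac{19}6r_1$. This forces $n=1$, because $n\ge2$ and $Q\subseteq B$ would give $W_1\le\frac53\cdot\frac52r_1-r_1=\frac{19}6r_1$. So $W_1=2r_2$, and $t=1-p_1=r_1/(2r_2)>\frac14$. Lemma 3 gives $p_2\le1-1/(4t)$. By (6), $H\le\frac12-t+\frac38(t-\frac14)\le t$, which is the required bound since $a_1=2$. ■

**Lemma 7.** *If $|T|\ge2$, then $\Delta\le3u-S_j$.*

*Proof.* Let $N=|T|$, let $m$ be the mean of $d_s$ over $T$, and let $D=m-S_j\ge0$. Then $\varphi=a_Nm$. When $s\in T$ is closed, the client can use $T-s$, or $T-s+t$ for any $t\in S\setminus T$. These choices give, respectively,
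$$L_s\le\frac{2m}{3N(N-1)}+a_{N-1}\frac{m-d_s}{N-1},\qquad\text{so}\quad\sum_sL_s\le\frac{2m}{3(N-1)};\tag{11}$$
$$L_s\le a_N\frac{d_t-d_s}N,\qquad\text{so}\quad\sum_sL_s\le a_N(d_t-m).\tag{12}$$
We have $\frac{2m}{3(N-1)}\le\frac m3+\frac{2m}{3N}=\varphi-m$. So if $\Gamma\le0$, then (9) gives $\Delta\le\varphi-m\le2u-S_j$.

Assume $\Gamma>0$. By (10), it suffices to prove
$$X:=\sum_s(1-\hat p_s)L_s+H\Gamma\ \le\ \varphi-m+D+u.\tag{13}$$
When $1\notin T$, we write $e=d_1-m$, which is nonnegative by (12).

*Case 1: $o$ is exclusive.* Here $X=\sum_{s\ne1}L_s+\varphi/2-u$. Since $\frac m3+\frac m{3N}\le\frac m2$,
$$X-(\varphi-m)\le\Bigl(\sum_{s\ne1}L_s-\frac{2m}{3N}\Bigr)+\frac m2-u.\tag{14}$$
Every $t\ne1$ satisfies $d_t\ge2r_1-u\ge2d_1-3u$.

Suppose $1\notin T$. Averaging the last inequality over $T$ gives $m/2+e\le3u/2$. Combining the sums in (11) and (12), with $t=1$ and weights $1-\frac1N$ and $\frac1N$, gives $\sum_sL_s\le\frac{2m}{3N}+e$. So the right side of (14) is at most $u/2$.

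Suppose $1\in T$, and put $v=(m-d_1)/(N-1)$. The mean of $d_t$ over $T-1$ is $m+v$. Thus $m+v\ge2d_1-3u$, that is, $m/2\le3u/2+(N-\frac12)v$. By (11), $\sum_{s\ne1}L_s\le\frac{2m}{3N}-a_{N-1}v$. So the right side of (14) is at most
$$u/2+\bigl(N-\tfrac12-a_{N-1}\bigr)v.$$
The coefficient of $v$ lies in $[-\frac12,N-1]$. Since $S_j\le\min(d_1,m+v)$, we have $D\ge\max\{(N-1)v,-v\}$. The expression is therefore at most $u/2+D$, proving (13).

In the remaining cases $o$ is not exclusive. Lemma 4 and $\Gamma\le2r_1$ give
$$H\Gamma\le\tfrac38\hat p_1\Gamma,\qquad H\Gamma\le\tfrac15(\hat p_1+\hat p_2)\Gamma+\tfrac12(r_2-r_1),\qquad H\Gamma\le\tfrac18\Gamma+\tfrac58(\bar r_{23}-r_1).\tag{15}$$

*Case 2: $N\ge3$.* The set $T-1$ has at least two elements, and their mean distance from $j$ is at most $m+D/(N-1)\le m+D/2$. Hence $\bar r_{23}\le m+D/2+u$, while $r_1\ge m-D-u$. The last bound in (15) gives
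$$H\Gamma\le\frac\varphi8-\frac u4+\frac58\Bigl(\frac32D+2u\Bigr)\le\frac\varphi8+D+u.$$
By (11), it remains to check $\frac{2m}{3(N-1)}+\frac\varphi8\le\varphi-m$. This reduces to $\frac2{3N(N-1)}+\frac1{12N}\le\frac16$, which holds for $N\ge3$.

From now on $N=2$, so $\varphi=\frac53m$, and (13) reads $X\le\frac23m+D+u$.

*Case 3: $1\notin T$.* Now $\bar r_{23}\le m+u$ and $r_1\ge m+e-u$. The last bound in (15) gives $H\Gamma\le\frac5{24}m+u-\frac58e$. Combining the sums in (11) and (12), with $t=1$ and weights $\frac{11}{16}$ and $\frac5{16}$, gives $\sum_sL_s\le\frac{11}{24}m+\frac{25}{48}e$. Hence $X\le\frac23m+u$.

*Case 4: $T=\{1,s\}$.* Put $z=d_s-d_1$, so $D\ge|z|/2$. By (11), $L_1\le m/3+z$ and $L_s\le m/3-z$.

If $s=2$, then $r_2-r_1\le z+2u$. The middle bound in (15) gives $H\Gamma\le(\hat p_1+\hat p_2)m/3+z/2+u$. Therefore
$$X\le\tfrac23m+\bigl(\tfrac12-\hat p_1+\hat p_2\bigr)z+u\le\tfrac23m+D+u.$$

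If $s\ne2$, then $2\notin T$ and $d_2\le d_s+2u$. So (12) also gives $L_s\le\frac53u$. Combine the two bounds on $L_s$, and use the first bound in (15):
$$\begin{aligned}X&\le(1-\hat p_1)\Bigl(\frac m3+z\Bigr)+\Bigl(1-\frac78\hat p_1\Bigr)\Bigl(\frac m3-z\Bigr)+\frac78\hat p_1\cdot\frac53u+\frac38\hat p_1\Bigl(\frac53m-2u\Bigr)\\&=\frac23m-\frac18\hat p_1z+\frac{17}{24}\hat p_1u\ \le\ \frac23m+D+u.\qquad\blacksquare\end{aligned}$$

### 5.5 Bounding the total cost

Lemmas 6 and 7 hold under either conditioning, so $\mathbb E\,\Delta_j\le3O_j-S_j$ for every client. Substituting into (8),
$$0\le3\,\mathrm{fac}(O)-\mathrm{fac}(S)+3\,\mathrm{serv}(O)-\mathrm{serv}(S).$$
This proves Theorem 1. ■

**Running time.** The usual stopping rule [1] applies. Fix $\varepsilon\in(0,1)$, and accept only operations that decrease $\Phi$ by more than $\delta=\varepsilon\Phi(S)/(6k)$. For rational inputs, the number of steps is polynomial in the input size and $1/\varepsilon$. At termination, (1)–(3) hold with right side $-\delta$ and $\lambda=\max_o(G_o-3f_o-\delta)^+$, which is again zero if $|S|<k$. The multipliers sum to at most $2k$, and $\Phi(S)\le3\,\mathrm{cost}(S)$. Hence $\mathrm{cost}(S)\le3\,\mathrm{cost}(O)/(1-\varepsilon)$.

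### 5.6 Lower bounds

Call a real function $\psi$ of a nonempty multiset of distances a *local rule* if:

- $\psi(1)>0$, and multiplying all distances by $t\ge0$ multiplies $\psi$ by $t$;
- lowering a distance or inserting a new one never increases $\psi$;
- for some constant $\kappa\ge1$, distances exceeding $\kappa$ times the smallest one do not affect $\psi$.

The ordinary service cost is a local rule. So is $\varphi_j$, with $\kappa=2$: when $|T|\ge2$, (11) and $L_s\ge0$ give $d_s\le\frac76m\le\frac74S_j$ for all $s\in T$.

**Theorem 4.** *Consider delete-add-swap local search on instances with $k\le3$ and no opening costs. If the potential is the sum of a local rule over the clients, the locality gap is at least $9/4$. For $\Phi$, it is at least $103/35>2.94$.*

*Proof.* We use weighted clients; weights can be approximated from below by rationals and then realized by copies. Normalize $\psi(1)=1$, and let $\alpha=\psi(1,1)\le\psi(1,2)\le1$. If all distances are at least $\Lambda$, inserting the distance $\Lambda/(\kappa+1)$ shows that $\psi\ge\Lambda/(\kappa+1)$. In particular $\alpha>0$.

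Each instance has two parts, with all distances between the parts equal to a sufficiently large $\Lambda$. We take $|S|=k$. Deletions never help, so only swaps need checking.

The first part is a line with facilities $t,o,t'$ at $-1,0,1$ and one client at each of these points. We open $t$ and $t'$, at cost 1 and potential $\alpha$. Swapping either one with $o$ gives potential $\psi(1,2)\ge\alpha$. Moving either one to the second part raises the potential of the first part by $3-\alpha$. Opening $o$ alone would cost 2.

If $\alpha\le\frac23$, take $k=2$. The second part is one facility $o'$ with a client of weight $\mu/\Lambda$ at the same point, where $\mu=(3-\alpha)/\alpha$. Opening $o'$ saves $\mu\alpha=3-\alpha$, so $\{t,t'\}$ is a local optimum. Its cost is $3/\alpha\ge\frac92$, while $\{o,o'\}$ costs 2.

If $\alpha>\frac23$, take $k=3$. The second part is a line with facilities $o',s,o''$ at $-1,0,1$ and clients of weight $\mu=(3-\alpha)/(2-\alpha)$ at $\pm1$. We also open $s$. Swapping $s$ within its part leaves the potential unchanged, and moving it to the first part increases the potential. Opening $o'$ or $o''$ in addition to $s$ saves $\mu(2-\psi(1,2))\le3-\alpha$. So $\{t,t',s\}$ is a local optimum. Its cost is $1+2\mu\ge\frac92$, while $\{o,o',o''\}$ costs 2.

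For $\Phi$, modify the last instance. Put $t,o,t'$ at $-12,0,12$, with five clients at each of $\pm7$ and one at 0. Put $o',s,o''$ at $-72,0,72$, with one client at each of $\pm72$. The first part has potential 120, both before and after swapping $t$ with $o$. Closing $t$ raises it by 144, which is exactly the saving from opening $o'$. Swaps of $s$ behave as before. Thus $\{t,t',s\}$ is a local optimum of cost 206, while $\{o,o',o''\}$ costs 70. ■

## 6 Conclusions

Changing the function that guides single-facility local search lowers the locality gap of $k$-facility location from 5 to at most 3. The corresponding payments give the same bound for pure equilibria of the service provider game. Theorem 4 leaves little room to improve the analysis of our potential. The best locality gap attainable by a local rule, together with scaled opening costs, lies between $9/4$ and 3, and determining it remains open.
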